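# Spike count statistics identify only cnoidal signals in an excitable system with fixed waiting times

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which periodic signals can be recognized from the long-time statistics of the spike count in a three state excitable system with given, fixed firing and refractory times. Among all positive, continuous, periodic excitation rates, the scaled cumulant generating function determines a rate up to a time shift exactly when the rate belongs to an explicit elliptic family and its period is incommensurate with the duration of the excitation loop. Every other rate, including the harmonically modulated Kramers rate, shares this function with a continuum of different rates. For the elliptic family we obtain the generating function and the spectral power amplification in closed form at any amplitude.

---

Noise can help a periodic signal to impose its rhythm on an excitable system. This form of stochastic resonance [1] is measured either by spectral quantities, such as the spectral power amplification (SPA), or by counting spikes, which gives the mean frequency and the phase diffusion constant. Usually the signal is prescribed and these quantities are calculated. One may also ask how much they reveal about the signal.

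A non Markovian three state model of an excitable system was solved for weak signals by Prager and Schimansky-Geier [2]. They found that fixed firing and refractory times are special: the signal to noise ratio is then the same at all frequencies. Drift and diffusion of the spike count were later expressed through periodic solutions of auxiliary equations [3]. In [4] the response to a cosine rate was obtained as a continued fraction, and a rate whose period divides the dead time was seen to pass without distortion.

Inverse problems of the kind considered here are classical for periodic Schrödinger operators. There a spectrum without gaps forces a constant potential, a single gap forces an elliptic one, and further gaps allow deformations other than translations [5]. Matrix versions of the first two statements are given in [6].

In this paper we determine all periodic signals that can be identified from the long-time count statistics of the model of [2] with fixed waiting times. The amplitude is arbitrary and the period is not assumed to be known. The underlying spectral problem is a delay equation, which has neither the self-adjointness nor the finite monodromy matrix available for periodic Schrödinger operators. We know of no earlier characterization of this type for it.

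The system leaves its rest state 1 with rate $\gamma(t)$. It then spends the time $T_f$ in the firing state 2 and the time $T_r$ in the refractory state 3, and returns to rest. The output is $x_1$ in state 2 and $x_0$ otherwise. The loop time $T=T_f+T_r>0$ and the noise strength $D$ are fixed. For a Kramers rate the signal is $D\log\gamma$ up to sign and an additive constant, so we work with $\gamma$ itself. A *rate* always means a positive, continuous, periodic function, and $\langle\cdot\rangle$ denotes the average over a period.

In the periodic regime the occupation probabilities obey
$$
P_1(t)+\int_{t-T}^t\gamma P_1=1,\qquad P_2(t)=\int_{t-T_f}^t\gamma P_1 .\tag{1}
$$
Let $N(t)$ count the transitions $1\to2$ in $[0,t]$ for a system started at rest, and put
$$
\Lambda_\gamma(z)=\lim_{t\to\infty}\frac1t\log \mathrm E\,z^{N(t)},\qquad z>0.\tag{2}
$$
The derivatives with respect to $\log z$ at $z=1$ are the scaled cumulants. The first two give the mean frequency and the phase diffusion constant. Two rates are *equivalent* if they have the same $\Lambda$. A rate is *identifiable* if every equivalent rate, of whatever period, is a time shift of it.

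To calculate $\Lambda$ we introduce
$$
Ig(t)=\int_t^{t+T}g,\qquad I^*g(t)=\int_{t-T}^tg,\qquad Mg=g\,e^{Ig},\qquad M^*g=g\,e^{I^*g}.
$$
For each $L$, the map $M$ is an analytic diffeomorphism of the set of $L$-periodic rates, with the maximum norm. To see this, consider $\log g\mapsto\log g+Ig$. Its derivative $\psi\mapsto\psi+I(g\psi)$ is the identity plus a compact operator. If $\psi$ is in the kernel, then $B(t)=\int_0^tg\psi$ is linear plus periodic and satisfies $B'=g(t)[B(t)-B(t+T)]$. Hence
$$
B(t)=\int_t^\infty g(s)\,e^{-\int_t^sg}\,B(s+T)\,ds .
$$
After a change of sign if necessary, $B$ attains a minimum on $[0,\infty)$. This minimum is an average of later values with a positive weight. So $B$ is eventually constant and $\psi=0$, and the derivative is invertible.

The map is also proper, because $g\le Mg$ and $I$ is compact. A proper local diffeomorphism of a Banach space is a global one [7], which proves the claim. In particular $g$ and $Mg$ have the same periods. The kernel argument with time reversed shows that (1) has a unique periodic solution.

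Now let $v=M\gamma$. The probability density of a spike train $t_1<\dots<t_n$ in $[0,t]$ is $\prod\gamma(t_j)$ times the survival factor for the time spent at rest. If all gaps are at least $T$, this equals $e^{-\int_0^t\gamma}\prod v(t_j)$, up to a factor between $e^{-T\max\gamma}$ and $1$ caused by the last loop. Up to such a factor, therefore,
$$
\mathrm E\,z^{N(t)}\asymp e^{-\int_0^t\gamma}\,\Xi_t(zv),\qquad 
\Xi_t(v)=\sum_{n\ge0}\int_{\substack{t_j\in[0,t]\\ t_{j+1}-t_j\ge T}}\prod_{j=1}^nv(t_j)\,dt_j .
$$
Here $\Xi_t$ is the partition function of hard rods in an external field, the system solved by Percus [8]. Setting $z=1$ identifies the pressure $p(v)=\lim t^{-1}\log\Xi_t(v)$, and we arrive at
$$
p(v)=\langle M^{-1}v\rangle,\qquad \Lambda_\gamma(z)=p(zv)-p(v).\tag{3}
$$
Since $p(zv)\to0$ as $z\to0$, two rates are equivalent exactly when their functions $z\mapsto p(zM\gamma)$ agree.

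We next construct rates for which (3) is explicit. Let $L=2\pi/\Omega$ with $T/L\notin\mathbb Z$, and let $\tau\in(0,L)$ be the remainder of $T$ modulo $L$. For $h>0$ take the Jacobi theta functions [9] with nome $e^{-\Omega h}$ and put
$$
H(t)=\vartheta_1(\Omega t/2),\qquad\theta(t)=\vartheta_4(\Omega t/2),\qquad Y=\frac{H'}H,\qquad 
Z=\frac{\theta'}\theta=\Omega\sum_{k\ge1}\frac{\sin k\Omega t}{\sinh k\Omega h}.
$$
The function $H$ is odd, with simple zeros on $\Gamma=L\mathbb Z+2ih\mathbb Z$. The function $\theta$ is even, positive on the real axis, and has simple zeros on $ih+\Gamma$. A shift by $ih$ turns $Y$ into $Z-i\Omega/2$ and $Z$ into $Y-i\Omega/2$. We use the addition formula
$$
Z(x+b)-Z(x)+Y(c)-Y(b+c)=\frac{H'(0)H(b)}{H(c)H(b+c)}\,\frac{\theta(x+b+c)\,\theta(x-c)}{\theta(x)\,\theta(x+b)}.\tag{4}
$$
It holds because both sides are elliptic in $x$, with the same two zeros, the same two poles, and residue $-1$ at $x=ih$.

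Define
$$
G_a(t)=\lambda(a)+Z(t)-Z(t-a),\qquad\lambda(a)=Y(T-a)-Y(T).\tag{5}
$$
Formula (4) with $(x,b,c)=(t-a,a,T-a)$ shows that $G_a>0$ for $0<a<\tau$. We call these functions and their time shifts *cnoidal rates*. Integrating (5) and using the same formula gives
$$
MG_a=\xi(a)\,v_h,\qquad v_h(t)=\frac{\theta(t+T)\theta(t-T)}{\theta(t)^2},\qquad
\xi(a)=\frac{H'(0)H(a)\,e^{\lambda(a)T}}{H(T)H(T-a)}.\tag{6}
$$
The profile $v_h$ is that of Toda's cnoidal lattice wave [10]. As $a$ runs from $0$ to $\tau$, $\xi$ runs from $0$ to $\infty$, and it is strictly increasing because $M$ is injective. By (3),
$$
\Lambda_{G_a}\big(\xi(b)/\xi(a)\big)=\lambda(b)-\lambda(a),\qquad 0<b<\tau .\tag{7}
$$
The $k$th scaled cumulant is thus $(C^{-1}d/da)^k\lambda$, where
$$
C=\xi'/\xi=Y(a)+Y(T-a)+T\lambda'(a).
$$

The master equation is solved as well. Put $Q_a(t)=Y(a)+Y(T-a)-Z(t)+Z(t-T)$ and factorize it by (4) with $(x,b,c)=(t-T,T,-a)$. Compare $G_aQ_a$ with the derivative of (4) in $b$ at $(t,0,T-a)$. This gives
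$$
G_a(t)\,Q_a(t)=\lambda'(a)+Z'(t).\tag{8}
$$
Hence $P_1=Q_a/C$ solves (1), and $P_2=[\lambda'T_f+Z(t)-Z(t-T_f)]/C$. The product form of $G_a$ also gives the signal,
$$
\log G_a=\text{const}+\sum_{k\ge1}\frac{4\sin\frac{k\Omega T}2\,\sin\frac{k\Omega(T-a)}2}{k\sinh k\Omega h}\,\cos k\Omega\Big(t-\frac a2\Big).
$$
It is weak and nearly harmonic for large $h$, and its amplitude diverges as $h\to0$ at fixed $a$. The ratio of the powers of mean output and signal at the frequency $\Omega$ is the SPA,
$$
\eta=\frac{(x_1-x_0)^2\,\Omega^2\sin^2\frac{\Omega T_f}2}{4D^2C^2\sin^2\frac{\Omega T}2\,\sin^2\frac{\Omega(T-a)}2}.\tag{9}
$$
For $h\to\infty$ one has $Y(x)\to\frac\Omega2\cot\frac{\Omega x}2$. With $r_0=\lim\lambda$, eq. (9) then reduces to the weak signal result of [2],
$$
\eta=\frac{4(x_1-x_0)^2\sin^2\frac{\Omega T_f}2}{D^2(T+1/r_0)^2\,\big|i\Omega+r_0(1-e^{-i\Omega T})\big|^2}.
$$

Our main result singles out these solvable rates.

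> *A positive, continuous, periodic rate is identifiable if and only if it is cnoidal with $T/L$ irrational. Every other rate is equivalent to a continuum of rates, no two of which are time shifts of each other.*

In particular the Kramers rate $r_0e^{-\alpha\cos\Omega t}$ of [2] is never identifiable, since it is an entire function of $t$ whereas $G_a$ has poles.

We first prove the second assertion. Suppose that $\gamma$ has a period $L$ with $T/L$ rational, which includes constant rates. Let $T$ and $L$ be multiples of $d$, let $\rho$ be a $d$-periodic rate of mean one, and put $\sigma(t)=\int_0^t\rho$. This time change commutes with the shift by $T$. The $L$-periodic rate $\rho(t)\gamma(\sigma(t))$ therefore produces the count $N(\sigma(t))$ and is equivalent to $\gamma$. Its maximum depends continuously on $\rho$ and is unbounded, so it takes a continuum of values.

In the incommensurate case we need another symmetry. Let $Rg(t)=g(-t)$. Reflecting an interval that consists of whole periods gives $p(Rv)=p(v)$.

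One also has $\Lambda_{Rg}=\Lambda_g$. Indeed, the spikes arise from a Poisson process of intensity $g$ by accepting each point that comes at least $T$ after the last accepted one. By induction, the $j$th accepted point is no later than the $j$th point of any subset with gaps at least $T$. So $N(t)$ is the largest size of such a subset, and this does not depend on the direction of time.

Since $RMR=M^*$, the two reflections combine to
$$
p(zMg)=p(zMRg)=p(zM^*g).
$$
Apply this to $g_\epsilon=M^{-1}(\epsilon v)$, where $v=M\gamma$. It follows that all the rates
$$
\gamma_\epsilon=M^{-1}v_\epsilon,\qquad v_\epsilon=\epsilon^{-1}M^*g_\epsilon=v\,e^{(I^*-I)g_\epsilon},\qquad\epsilon>0,\tag{10}
$$
are equivalent to $\gamma$. By the implicit function theorem, $g_\epsilon=\epsilon ve^{-Ig_\epsilon}=\epsilon v+O(\epsilon^2)$ is analytic at $\epsilon=0$. To first order, (10) is the flow $\partial_\epsilon v=v\,(I^*-I)v$. This is the continuum Lotka–Volterra equation of Bogoyavlensky and Itoh, whose integrability is known [11], and (10) is a transformation of Darboux type for it.

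Let $\gamma$ now be nonconstant with minimal period $L$ and $T/L$ irrational. The distance from $v_\epsilon$ to the set of shifts of $v$ is continuous in $\epsilon$ and vanishes at $0$. Unless it vanishes identically, (10) supplies the required continuum. It remains to show that $\gamma$ is cnoidal if $v_\epsilon(t)=v(t-\delta(\epsilon))$ for all $\epsilon$.

The shift $\delta$ is unique modulo $L$ and continuous, with $\delta(0)=0$. It is analytic near $0$, since $e^{-ik\Omega\delta}$ is a ratio of Fourier coefficients of $v_\epsilon$ and $v$ for some $k\ne0$. Put $\kappa=\delta'(0)$. The Fourier coefficients of $\log v_\epsilon$ give, to first order and in the sense of distributions,
$$
\kappa(\log v)'=(I-I^*)v .
$$
The operator $I-I^*$ multiplies the $k$th harmonic, $k\ne0$, by $2(\cos k\Omega T-1)/(ik\Omega)\ne0$. Thus $\kappa\neq0$, $v$ is smooth, and
$$
\kappa(\log v)''=v(t+T)-2v(t)+v(t-T).\tag{11}
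$$

A local equation follows from the higher orders. The function $F=\epsilon^{-1}e^{Ig_\epsilon}$ satisfies
$$
g_\epsilon(t)F(t)=v(t),\qquad g_\epsilon(t)F(t-T)=v(t-\delta).
$$
Hence $F'(t)=v(t+T-\delta)-v(t)$. With $V'=v$ this gives $F(t)=V(t+T-\delta)-V(t)+c(\delta)$. Averaging over $t$ shows that $c$ has a convergent expansion $\kappa/\delta+c_0+c_1\delta+\dots$. Eliminating $g_\epsilon$ and writing $s=t-\delta$, we find
$$
c(t-s)\,[v(t)-v(s)]+v(t)V(s)+v(s)V(t)=v(t)V(t-T)+v(s)V(s+T)
$$
for all small $t-s$ having the sign of $\kappa$. Apply $\partial_t\partial_s$, which annihilates the right side, and let $s\to t$. The result is
$$
\kappa v'''+12\,(v-c_1)\,v'=0 .
$$

Two integrations lead to the Weierstrass equation. Its nonconstant real solutions of minimal period $L$ give $v=c_1-\kappa\,\wp(t-t_0+ih)$, where $\wp$ has periods $L$ and $2ih$ for some $h>0$ [9]. Continue (11) to complex $t$. The right side has poles at the two distinct points $t_0+ih\pm T$, where $v$ is regular, so $v$ must vanish there. Thus $v$ has the same zeros and poles as $v_h(t-t_0)$ and is a positive multiple of it. By (6), $\gamma$ is cnoidal. This proves the second assertion.

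We turn to the identifiability of cnoidal rates with $T/L$ irrational. Let a rate $\tilde\gamma$ of period $\tilde L$ be equivalent to $G_{a_0}$. Put $u=M\tilde\gamma/\xi(a_0)$, and from now on write $g_a=M^{-1}(\xi(a)u)$. By (3) and (6),
$$
g_ae^{Ig_a}=\xi(a)\,u,\qquad\langle g_a\rangle=\lambda(a),\qquad 0<a<\tau,\tag{12}
$$
and $g_{a_0}=\tilde\gamma$. The plan is to continue $g_a(t)$ to the strip $S=\{0<\operatorname{Im}a<h\}$ and show that its imaginary part is positive there. This makes $g_a(t)$ a mixture of values of $G_a$, and Jensen's inequality will force the mixture to be trivial. Functions with positive imaginary part are a standard tool in inverse spectral theory [6]. The positivity needed here was suggested by the Harnack property of dimer spectral curves [12], and we prove it directly.

*(i) Continuation.* The functions $\lambda$ and $\xi$ are holomorphic and $L$-periodic on the connected set $\mathcal U=\mathbb C\setminus(T+\Gamma)$, and $\xi\ne0$ on $S$. Consider
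$$
\chi'(t)=-\xi(a)\,u(t)\,\chi(t+T),\qquad\chi=e^{-\lambda(a)t}\phi,\qquad\phi(t+\tilde L)=\phi(t).\tag{13}
$$
The solutions $\phi$ form the kernel of an operator from periodic $C^1$ functions to periodic continuous functions. This operator is $d/dt$ plus a compact one, so it is Fredholm of index zero, and it is holomorphic in $a$.

Splitting off an invertible part reduces the problem locally to a holomorphic square matrix. The dimension of the kernel therefore equals its minimum outside a discrete set. This minimum is at least one, because $\chi=\exp(-\int_0^tg_a)$ is a solution for $0<a<\tau$. It is at most one, because at $a=0$ only constants are solutions. Take a nonzero column of the adjugate matrix and divide out its common zero. This yields, near each point of $\mathcal U$, a nontrivial solution $\chi_a$ depending holomorphically on $a$.

For fixed $t$, $\chi_a(t)$ does not vanish identically near $a=0$, and by connectedness it does so nowhere. Thus $-\chi_a'(t)/\chi_a(t)$ continues $g_a(t)$ to an $L$-periodic meromorphic function of $a\in\mathcal U$. Near zero,
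$$
g_a(t)=\xi'(0)\,u(t)\,a+O(a^2),\qquad\xi'(0)=H'(0)^2/H(T)^2>0.\tag{14}
$$

For almost every $a$, $\chi_a$ has no zero on the real axis. Indeed, a zero of order $k$ in $a$ lies in the set $\{(t,a):\partial_a^{k-1}\chi=0\ne\partial_a^k\chi\}$, which is locally a $C^1$ curve. Countably many such curves project to a null set in the $a$ plane.

*(ii) Real solutions.* For a solution of (13) put $X_n(t)=\xi^n\chi(t+nT)$, so that $X_n'=-u(t+nT)X_{n+1}$. Repeated integration expresses $\chi(t)$ as a series in the values $X_n(t_0)$, $n\ge0$, with real coefficients. The remainder tends to zero, since $X_n$ grows at most exponentially in $n$ and the integrations supply a factor $1/n!$.

Consequently $\chi\equiv0$ if all $X_n(t_0)$ vanish, and $\chi$ is real if they are all real. A nontrivial real solution of (13) requires both $\xi$ and $e^{\lambda\tilde L}$ to be real.

*(iii) A sign rule.* Suppose that $a\in S$ and that $\chi_a$ has no real zero. We claim that $y=\operatorname{Im}g_a$ does not change sign as a function of $t$.

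From $g_a=\xi ue^{-Ig_a}$ we have $y=|g_a|\sin\beta$, where $\beta=\arg\xi-Iy$ is periodic and $\beta'=y(t)-y(t+T)$. The distance of $\beta$ from $2\pi\mathbb Z$ is a periodic Lipschitz function, with derivative $\beta'\operatorname{sgn}y$ almost everywhere. Averaging this derivative gives
$$
\langle y(t+T)\operatorname{sgn}y(t)\rangle=\langle|y|\rangle=\langle|y(t+T)|\rangle .
$$
So $y(t+T)>0$ implies $y(t)>0$ for almost every $t$. The open sets $W=\{y>0\}$ and $W-T$ have the same measure per period. They therefore agree up to a null set and have the same closure.

If $y$ took both signs, this closure would have a boundary point $t_0$, and $y(t_0+nT)=0$ for all $n$. Normalize $\chi(t_0)=1$. Since $X_{n+1}/X_n=g_a(t+nT)/u(t+nT)$, all $X_n(t_0)$ would be real. Step (ii) would give $y\equiv0$, a contradiction.

*(iv) Positivity.* As a function of $a$, $G_a(s)$ is elliptic, and for real $s$ it is real on both edges of $S$. Its poles are $\tau$ and $s+ih$, with residues $-1$ and $1$. Let $K(a,b)$ be $\pi$ times the Poisson kernel of the cylinder $S/L\mathbb Z$. The maximum principle gives
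$$
\operatorname{Im}G_a(s)=K(a,\tau)+K(a,s+ih)>0,\qquad a\in S.\tag{15}
$$
Multiply (8) by $\overline{Q_a}$ and average over $t$. The oscillating parts of $Q_a$ and of the right side of (8) are real, so
$$
\operatorname{Im}\big(\overline C\lambda'\big)=\big\langle|Q_a|^2\operatorname{Im}G_a\big\rangle>0 .
$$
Up to sign, the left side is the Jacobian of $a\mapsto(\arg\xi,\operatorname{Im}\lambda)$. Hence the set $E\subset S$ where $\xi$ and $e^{\lambda\tilde L}$ are both real is discrete.

Suppose that $g_{a_1}(t_1)\in\mathbb R\cup\{\infty\}$ for some $a_1\in S$. By the open mapping theorem, $\operatorname{Im}g_a(t_1)$ takes each sign on open sets arbitrarily close to $a_1$. The sign rule holds for almost every $a$, so $g_{a_1}(t)$ must be real wherever $\chi_{a_1}(t)\ne0$. After normalization $\chi_{a_1}$ is then real on an interval, and by differentiation so are all $X_n$. Step (ii) gives $a_1\in E$.

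The preimage in $S$ of the circle $\mathbb R\cup\{\infty\}$ under the open map $a\mapsto g_a(t_1)$ is thus discrete, and therefore empty. Together with (14), this shows that for every $t$ the function $g_a(t)$ is holomorphic on $S$ with positive imaginary part.

A zero of $\chi_a$ at $t$ would now force zeros at all $t+nT$, $n\geq 0$, which (ii) excludes. So $g_a(t)$ is jointly continuous on $S\times\mathbb R$. The difference $\langle g_a\rangle-\lambda(a)$ lies in $2\pi i\mathbb Z/\tilde L$ and vanishes near $a=0$. It therefore vanishes on $S$.

*(v) The mixture.* Every positive harmonic function on the cylinder equals $\int K(a,b)\,m(db)$ for a unique finite positive measure $m$ on the two boundary circles [13]. Let $m_t$ represent $\operatorname{Im}g_a(t)$. By uniqueness and compactness, $m_t$ is weakly continuous in $t$.

The average of $m_t$ represents $\operatorname{Im}\lambda=\langle\operatorname{Im}G_a\rangle$. By (15), it consists of a unit mass at $\tau$ and the uniform probability measure on the upper circle. Thus the lower part of each $m_t$ is a mass $\rho(t)$ at $\tau$, with $\rho$ continuous and $\langle\rho\rangle=1$. Write the upper part as a measure $\mu_t$ in the variable $s\in\mathbb R/L\mathbb Z$, with total mass $|\mu_t|$.

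The function $g_a(t)-\int G_a\,d\mu_t$ has imaginary part $(\rho(t)-|\mu_t|)K(a,\tau)$. It is holomorphic and periodic in $a$, so its mean over $\operatorname{Re}a$ does not depend on $\operatorname{Im}a$. The mean of $K(a,\tau)$ is $\frac\pi L(1-\operatorname{Im}a/h)$. Hence $|\mu_t|=\rho(t)$ and the function is constant. It vanishes at $a=0$, and we arrive at
$$
g_a(t)=\int G_a(s)\,\mu_t(ds),\qquad\langle\mu_t\rangle=\frac{ds}L .\tag{16}
$$
By continuity this also holds for $0<a<\tau$. In particular $\rho>0$.

*(vi) The mixture is trivial.* For $0<a<\tau$, eqs. (12) and (6) read
$$
\log g_a+Ig_a=\log\xi+\log u,\qquad\log G_a+IG_a=\log\xi+\log v_h .\tag{17}
$$
As $a\to\tau$ we have $\lambda\to\infty$, while $G_a=\lambda+O(1)$ and $g_a=\rho\lambda+O(1)$ uniformly in $t$. Dividing (17) by $\lambda$ gives $I\rho=T$. So $\rho$ has period $T$, and $\langle\rho\,Ig_a\rangle=\langle g_aI^*\rho\rangle=T\lambda$.

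Average the first equation of (17) with weight $\rho$ and subtract the average of the second. It follows that
$$
\Delta=\big\langle\rho\log(g_a/\rho)\big\rangle-\langle\log G_a\rangle
=\Big\langle\rho\log\frac{g_a}\rho-\int\log G_a\,d\mu_t\Big\rangle
$$
does not depend on $a$. The limit $a\to\tau$ shows that $\Delta=0$.

By (16) and Jensen's inequality, the expression in the last bracket is nonnegative. Being continuous, it vanishes for all $t$ and $a$. Every $G_a$ is therefore constant on the support of $\mu_t$. Different $s$ give different functions $a\mapsto G_a(s)$, as their poles show. Hence $\mu_t$ is concentrated at a single point $s(t)$, and
$$
g_a(t)=\rho(t)\,G_a(s(t)).\tag{18}
$$

Dividing by $\xi(a)$ and letting $a\to0$ gives $u(t)=\rho(t)v_h(s(t))$. Then (17) yields $Ig_a(t)=(IG_a)(s(t))$. Insert (5) and (18). The terms with $\lambda$ cancel, and the remaining identity extends analytically to all real $a$. Its Fourier coefficient of $e^{-i\Omega a}$ gives
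$$
\int_t^{t+T}\rho(t')\,e^{i\Omega s(t')}dt'=\hat I(\Omega)\,e^{i\Omega s(t)},\qquad\hat I(\omega)=\int_0^Te^{i\omega x}dx .
$$

The time change $\sigma=\int_0^t\rho$ commutes with the shifts by $T$ and $\tilde L$. As a function of $\sigma$, $e^{i\Omega s}$ is thus an $\tilde L$-periodic eigenfunction of $I$. Each frequency $\omega$ occurring in it satisfies $\hat I(\omega)=\hat I(\Omega)\ne0$. Since $\hat I(\omega)$ is a real multiple of $e^{i\omega T/2}$, this implies $e^{i\omega T}=e^{i\Omega T}\ne1$. The formula $\hat I(\omega)=(e^{i\omega T}-1)/(i\omega)$ then gives $\omega=\Omega$.

Therefore $\tilde L$ is a multiple of $L$ and $s=\sigma+s_0$ modulo $L$. The continuous function $\rho$ now has the incommensurate periods $T$ and $\tilde L$, so $\rho\equiv1$. Eq. (18) becomes $\tilde\gamma(t)=G_{a_0}(t+s_0)$, which completes the proof.

In conclusion, we have found all positive, continuous, periodic rates that an excitable system with known, fixed waiting times reveals through its long-time count statistics. They are the cnoidal rates with incommensurate period, for which the scaled cumulants and the SPA are explicit at every amplitude. A harmonic signal entering through a Kramers rate is not among them. By (3), the same result applies to hard rods of length $T$: the pressure as a function of fugacity determines a continuous periodic external potential up to translation exactly when its Boltzmann factor is a positive multiple of a shift of $v_h$ with $T/L$ irrational. Random waiting times, and the stability of the identification under errors in $\Lambda$, are not treated here.

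---

[1] L. Gammaitoni, P. Hänggi, P. Jung and F. Marchesoni, Rev. Mod. Phys. **70**, 223 (1998).

[2] T. Prager and L. Schimansky-Geier, Phys. Rev. Lett. **91**, 230601 (2003).

[3] T. Prager and L. Schimansky-Geier, arXiv:cond-mat/0501078 and arXiv:cond-mat/0509485.

[4] M. Deger, M. Helias, S. Cardanobile, F. M. Atay and S. Rotter, Phys. Rev. E **82**, 021129 (2010), arXiv:1002.3798.

[5] G. Borg, Acta Math. **78**, 1 (1946); H. Hochstadt, Arch. Rational Mech. Anal. **19**, 353 (1965); H. P. McKean and E. Trubowitz, Comm. Pure Appl. Math. **29**, 143 (1976).

[6] E. D. Belokolos, F. Gesztesy, K. A. Makarov and L. A. Sakhnovich, arXiv:math/0201019.

[7] A. Ambrosetti and G. Prodi, *A Primer of Nonlinear Analysis* (Cambridge University Press, 1993), Chap. 3.

[8] J. K. Percus, J. Stat. Phys. **15**, 505 (1976).

[9] E. T. Whittaker and G. N. Watson, *A Course of Modern Analysis*, 4th ed. (Cambridge University Press, 1927), Chaps. 20 and 21.

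[10] M. Toda, J. Phys. Soc. Jpn. **22**, 431 (1967).

[11] O. I. Bogoyavlensky, Phys. Lett. A **134**, 34 (1988), and Russian Math. Surveys **46**(3), 1 (1991); Y. Itoh, Prog. Theor. Phys. **78**, 507 (1987), and **80**, 749 (1988).

[12] R. Kenyon, A. Okounkov and S. Sheffield, Ann. of Math. **163**, 1019 (2006).

[13] S. D. Fisher, *Function Theory on Planar Domains* (Wiley, 1983).
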